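# Geometry and Topology Limit Global Acceleration in Griffin–Lim Phase Retrieval of Regular Stationary Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal angles are known to govern Griffin–Lim iterations close to a solution. We show that they also govern what can be achieved from a cold start. With a finitely supported window, $n$ iterations of Griffin–Lim or of its inertial variants compute each output sample from frames within distance $O(n)$. We study the smallest relative spectrogram error achievable by *any* rule whose receptive field is $\ell$ frames wide. Magnitudes are noiseless, and the signal length tends to infinity before $\ell$ does. Signals are stationary, mixing, sign-symmetric and uniformly regular. We verify uniform regularity for all finite-alphabet signals without zero samples and almost every window, when frames overlap and the FFT is zero-padded by a factor of two.

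For real one-dimensional signals and complex-valued reconstructions, the optimal error is $(1+o(1))\sin\theta_\ell$, where $\theta_\ell$ is the smallest nonzero principal angle of an $\ell$-frame excerpt. For complex signals the same formula holds within a factor $2/\sqrt3$. In two other settings, unavoidable topological defects make the error larger. Its order is $\ell^{-1/2}$ for real-valued reconstructions of real signals, and $\sqrt{\log\ell}/\ell$ for complex-valued reconstructions of images, whose pixels we assume independent. The lower bounds persist under adaptation through finitely many global floating-point scalars. The matching upper bounds use exact solutions of fixed-size subproblems.

## 1 Introduction

The Griffin–Lim algorithm (GLA) inverts a spectrogram by alternating projections (Griffin and Lim, 1984). FGLA and AGLA speed it up with inertia (Perraudin et al., 2013; Nenov et al., 2024). Anonymous (2027) expresses the linearized dynamics through principal angles, finds the minimax AGLA parameters, and estimates the relevant angle online. That theory concerns one family of iterations after it has come close to a solution. In applications the signal is long, the initial phases carry no information, and the iteration is stopped after a fixed budget. The question is then: *how small can any accelerated variant make the spectrogram error in $n$ iterations, and does the geometry of the instance determine the answer?*

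Our approach uses a property shared by all these variants. One projection couples only overlapping frames, so distant parts of the signal must choose their global phases without communicating. The reconstruction has to twist from one choice to the next, and twisting changes the magnitudes. We compute the least amount of twisting that is necessary and the least error that it causes. In one dimension, their product is the transverse spectral gap of the receptive field.

**Contributions.** Let $\theta_\ell$ be the smallest nonzero principal angle of an excerpt of $\ell$ frames. Under Assumptions 2.1 and 2.2, we obtain the following optimal squared relative errors, on long signals, over all rules with a receptive field of width $\ell\to\infty$.

| Dimension | Signal | Output | Optimal squared error |
|---|---|---|---|
| 1 | real | complex | $(1+o(1))\sin^2\theta_\ell$, of order $\ell^{-2}$ |
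| 1 | complex | complex | between $1-o(1)$ and $4/3+o(1)$ times $\sin^2\theta_\ell$ |
| 1 or 2 | real | real | $\Theta(\ell^{-1})$ |
| 2 | real or complex | complex | $\Theta(\ell^{-2}\log\ell)$ |

The first row is the complex-linear model of Anonymous (2027) applied to real audio. There, one eigenvalue of the Griffin–Lim Jacobian gives the best performance of an entire class of nonlinear algorithms, including the constant. The last two rows are caused by sign walls and phase vortices, which we prove no rule in the class can avoid. The lower bounds apply to arbitrary momentum schedules, Douglas–Rachford iterations, convolutional networks, and online Ritz adaptation in finite precision.

**Related work.** Nenov et al. (2024) prove convergence of AGLA to critical points under parameter and smoothness conditions. The conditioning of phase retrieval from localized measurements is known to deteriorate with signal length (Iwen et al., 2018). Neither result identifies the best error for a given iteration budget. Celentano et al. (2020) bound the error of general first-order methods for independent Gaussian measurements, also by reducing to estimation from a finite neighborhood. Morrison et al. (2022) argue, with experimental support, that a finite receptive field limits how convolutional vocoders accumulate phase. We prove a sharp limitation of this kind. Our model of computation is essentially that of Linial (1992).

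The one-dimensional proof combines three classical tools: subadditive homogenization (Kingman, 1968; Dal Maso and Modica, 1986), an inequality of Fejér (1916), and minimum-shift keying (Pasupathy, 1979).

The closest antecedent of our vortex argument is the height-function obstruction to finitely dependent three-colorings of the square lattice (Holroyd et al., 2017). The logarithmic cost of a vortex is familiar from Ginzburg–Landau theory (Sandier, 1998; Jerrard, 1999). Abbe et al. (2017) prove a different obstruction to planar synchronization, caused by noise. Our upper bounds follow the strategy of recovering patches and synchronizing their phases (Marchesini et al., 2016; Iwen et al., 2020). The polynomial acceleration comes from Berthier et al. (2020) and Kindermann (2021).

## 2 Problem setup and regularity

Let $d\in\{1,2\}$, corresponding to audio and to ptychography with a known probe. Fix integers $1\le a<W\le M$, the hop, window length and FFT size. Let the window $g$ have no zero on $Q_0=\{0,\dots,W-1\}^d$. Frame $j\in\mathbb Z^d$ has support $Q_j=aj+Q_0$ and coefficients

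$$T_jz(m)=\sum_{t\in Q_0}g(t)\,z(aj+t)\,e^{-2\pi i\,m\cdot t/M},\qquad m\in\{0,\dots,M-1\}^d .$$

The data are $s_j=|T_jx|$ for an unknown signal $x:\mathbb Z^d\to\mathbb C$. Write $\operatorname{sgn}w=w/|w|$, with $\operatorname{sgn}0=1$. The frame residual and its linearization at $x$ are

$$r_j(z)=\big\||T_jz|-s_j\big\|^2,\qquad q_j(h)=\big\|\Re\big(\overline{\operatorname{sgn}T_jx}\;T_jh\big)\big\|^2 ,$$

where products are coordinatewise. For a set $I$ of frames, $r_I$ and $q_I$ denote sums over $I$, $Q_I$ is the union of the supports, and $T_I$ stacks the $T_j$.

**Assumption 2.1 (Uniform regularity).** Fix $k\ge2$ and call $B_j=j+\{0,\dots,k-1\}^d$ a *block*. There is a compact set $\mathcal K\subset\mathbb C^{Q_{B_0}}$ that almost surely contains every restriction $x|_{Q_{B_j}}$, translated to the origin. Every $y\in\mathcal K$ satisfies:

1. Neither $y$ nor $T_{B_0}y$ has a zero entry.
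2. Among complex vectors, $|T_{B_0}y|$ determines $y$ up to global phase.
3. The form $q_{B_0}$ at $y$ vanishes only on $i\mathbb Ry$.

This is the regularity condition of Anonymous (2027), imposed on blocks of bounded size and with uniqueness in place of local isolation.

**Assumption 2.2 (Signal law).** The law of $x$ is invariant under shifts by $a\mathbb Z^d$. If $d=1$, then $x$ is strongly mixing and has the same law as $-x$. If $d=2$, the samples are independent and each has a symmetric law.

Both assumptions are in force from Section 3 onward. We put $\mu=\mathbb E\|s_0\|^2$. Constants $c,C>0$ depend only on the transform and the law of $x$, and may change from line to line.

**Proposition 2.3 (Digital signals are uniformly regular).** *Let $M\ge2W-1$, and let $\mathcal A\subset\mathbb C\setminus\{0\}$ be finite. For almost every real window $g$, every signal with samples in $\mathcal A$ satisfies Assumption 2.1 with $k=2$.*

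For such transforms, a stationary Gaussian ARMA process passed through a finite symmetric quantizer with no zero level satisfies both assumptions. The proof is in Appendix A.

**Rules of finite range.** A reconstruction $z$ has *range $R$* if each sample $z(t)$ is a measurable function of

$$\big(s_j:\ |j-\lfloor t/a\rfloor|_\infty\le R\big)$$

and of a random seed independent of $x$. The function may depend on $t$ and on the law of $x$, and all samples may share the seed. The receptive field has width $\ell=2R+1$.

Let $v=\lceil W/a\rceil-1$. Since $M\ge W$, the frame operator is diagonal, so the consistency projection couples only frames at distance at most $v$. Consider an iteration that initializes frame $j$ from $s_j$ and the seed. It then alternates this projection with arbitrary operations within frames, using any amount of memory. We call this a *framewise iteration*. Its output after $n$ projections has range $(n+1)v$. GLA, FGLA and AGLA from zero or random phases are examples.

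For $\mathbb F\in\{\mathbb R,\mathbb C\}$ and $\Lambda_N=\{0,\dots,N-1\}^d$, the optimal squared relative error is

$$\mathcal E_{\mathbb F}(R)=\liminf_{N\to\infty}\ \inf_z\ \frac{\mathbb E\,r_{\Lambda_N}(z)}{\mu N^d},\tag{2.1}$$

where $z$ runs over $\mathbb F$-valued rules of range $R$. Define $\bar{\mathcal E}_{\mathbb F}\le\mathcal E_{\mathbb F}$ in the same way from the capped residuals $\bar r_j=\min(r_j,1)$. We prove all lower bounds for $\bar{\mathcal E}$ and all upper bounds for $\mathcal E$, so the theorems hold for both.

## 3 Geometry determines the cost of a phase twist

Let $d=1$. The frames $I=\{0,\dots,\ell-1\}$ define a finite phase-retrieval problem with transform $T_I$. Let $\theta_\ell$ be the smallest nonzero principal angle between its consistency subspace and the tangent space of its magnitude manifold at $T_Ix$. Equivalently,

$$\sin^2\theta_\ell=\min_{h\notin i\mathbb Rx}\ \frac{q_I(h)}{\min_{b\in\mathbb R}\|T_I(h-ibx)\|^2}.\tag{3.1}$$

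In the notation of Anonymous (2027, Theorem 3.1), this is $1-\lambda_+$.

We measure the phase of a reconstruction $z$, and of a perturbation $h$, relative to the true signal:

$$u_j(z)=\frac{\operatorname{sgn}z(aj)}{\operatorname{sgn}x(aj)},\qquad \varphi_j(h)=\Im\frac{h(aj)}{x(aj)} .$$

For a long interval of frames $I=[j_0,j_1]$, define its *conductance*

$$\gamma(I)=\min\{q_I(h):\ h=0\text{ on }Q_{j_0},\ h=ix\text{ on }Q_{j_1}\},\tag{3.2}$$

and let $h_I$ be the minimizer. This linear quantity controls the nonlinear residual of every reconstruction.

**Lemma 3.1 (Cost of a twist).** *Let $I=[j_0,j_1]$ with $m=j_1-j_0$ sufficiently large, and put $\eta_m=Cm^{-1/4}$. For all $h$ and $z$,*

$$\gamma(I)\,|\varphi_{j_1}(h)-\varphi_{j_0}(h)|^2\le(1+\eta_m)\,q_I(h),\tag{3.3}$$

$$\gamma(I)\,|u_{j_1}(z)-u_{j_0}(z)|^2\le(1+\eta_m)\,\bar r_I(z).\tag{3.4}$$

*Conversely, for $\Delta\in[-\pi,\pi]$, the signal $z=x\exp(\Delta h_I/x)$ equals $x$ on $Q_{j_0}$ and $e^{i\Delta}x$ on $Q_{j_1}$, and*

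$$r_I(z)\le(1+\eta_m)\,\Delta^2\gamma(I).\tag{3.5}$$

**Theorem 3.2 (Conductance–angle correspondence).** *Let $d=1$. Under Assumptions 2.1 and 2.2, there is a deterministic $\kappa\in(0,\infty)$ such that*

$$m\,\gamma([0,m])\to\kappa\quad\text{in }L^1,\qquad \ell^2\sin^2\theta_\ell\to\frac{\pi^2\kappa}{\mu}\quad\text{in probability}.$$

Thus a twist by $\Delta$ over $m$ frames can be made at cost about $\kappa\Delta^2/m$, and $\kappa$ can be read from the principal angle of one long excerpt. The proofs are in Appendix B.

## 4 From phase twists to the exact optimal error

**Theorem 4.1 (Exact finite-range law).** *Let $d=1$, and suppose Assumptions 2.1 and 2.2 hold. If $x$ is real, then*

$$\frac{\mathcal E_{\mathbb C}(R)}{\sin^2\theta_{2R+1}}\longrightarrow1\qquad\text{in probability as }R\to\infty .\tag{4.1}$$

*If $x$ is complex, then for every $\varepsilon>0$ this ratio lies in $[1-\varepsilon,\,4/3+\varepsilon]$ with probability tending to one.*

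For the lower bound, note that $x$ and $-x$ give the same data. Hence $u_j(z)$ is an odd function of $x$ and has mean zero. Its correlations are negligible beyond lag $(2+o(1))R$, and Fejér's inequality limits how slowly such a sequence can vary. Together with (3.4), this gives a residual of at least $(1-o(1))\pi^2\kappa/(2R)^2$ per frame.

For the upper bound, place anchors $R$ frames apart and give the output the phase $i^n$ at the $n$th anchor. Since $x$ is real, the twist needed between consecutive anchors is $\pm\pi/2$, whatever the unknown signs are. This is minimum-shift keying. By (3.5) it costs $(1+o(1))(\pi/2)^2\kappa/R^2$ per frame, which matches the lower bound. Appendix C gives the details.

**Corollary 4.2 (Iteration count).** *Under the same assumptions, suppose $n$ steps of a framewise iteration have expected squared relative error at most $\varepsilon^2$ in the limit $N\to\infty$. Then*

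$$n\ge(1-o(1))\,\frac{\pi}{2v\varepsilon}\sqrt{\frac\kappa\mu}\qquad(\varepsilon\to0).$$

This follows by taking $R=(n+1)v$, since $\mathcal E_{\mathbb C}$ is nonincreasing. In particular, no framewise iteration converges linearly from a cold start with constants independent of the signal length.

## 5 When does topology cost more than geometry?

The rule of Section 4 moves continuously around the circle of global phases. A real output has only two phases available. In the plane, twists chosen along different paths may fail to fit together.

**Theorem 5.1 (Walls and vortices).** *Under Assumptions 2.1 and 2.2, the following hold for all large $R$.*

*(i) If $d\in\{1,2\}$ and $x$ is real, then*
$$c/R\le\mathcal E_{\mathbb R}(R)\le C/R .$$

*(ii) If $d=2$, then*
$$c\,R^{-2}\log R\le\mathcal E_{\mathbb C}(R)\le C\,R^{-2}\log R .$$

*Moreover, for every rule of range $R$ in the corresponding class, the expected fraction of frames with $r_j\ge c$ has lower limit at least $c/R$ in (i) and $c/R^2$ in (ii), as $N\to\infty$.*

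In either dimension, the test vector $h(t)=it_1x(t)$ in (3.1) shows that a box of width $2R+1$ has $\sin^2\theta=O(R^{-2})$. Both rates are therefore of larger order than the geometry suggests. Unlike the error of a smooth twist, part of the error stays concentrated: some frames remain wrong by a fixed amount, however many iterations are run.

**Why complex iterates matter for real audio.** For the same real one-dimensional signal, relative error $\varepsilon$ requires range $\Theta(\varepsilon^{-1})$ with complex outputs and $\Theta(\varepsilon^{-2})$ with real outputs. The choice between the two models changes the exponent of the problem. It also follows that no bounded-range postprocessing can turn the optimal complex output into a real one of comparable accuracy.

## 6 Momentum and online adaptation

The upper bounds in Theorem 5.1 are attained by an FGLA-type recursion on one number per frame. Put $\sigma_j=\operatorname{sgn}x(aj)$. The magnitudes in the block $B_j$ determine $x/\sigma_j$ on $Q_{B_j}$. They therefore determine the ratios of neighboring $\sigma$'s that appear in

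$$(S\xi)_j=\frac12\xi_j+\frac1{4d}\sum_{j'\sim j}\frac{\sigma_j}{\sigma_{j'}}\,\xi_{j'} .$$

Let $\xi^0$ have independent standard Gaussian entries in $\mathbb F$. Set $\xi^1=S\xi^0$ and

$$\xi^{n+1}=S\Big(\xi^n+\frac{n-1}{n+5}\,(\xi^n-\xi^{n-1})\Big).\tag{6.1}$$

After $n$ steps, output $z(t)=\operatorname{sgn}(\xi^n_j)\,x(t)/\sigma_j$ with $j=\lfloor t/a\rfloor$. This rule has range $n+k$.

**Proposition 6.1 (Momentum attains the topological rates).** *For $n\ge2$, the rule above satisfies $\mathbb E\,r_j(z)\le Cn^{-2}\log n$ when $\mathbb F=\mathbb C$. It satisfies $\mathbb E\,r_j(z)\le C/n$ when $x$ is real and $\mathbb F=\mathbb R$.*

Adaptive methods also use global quantities, such as Ritz values, line-search steps or restart decisions. These do not defeat the lower bounds.

**Proposition 6.2 (Global scalars do not help).** *Fix $R$ and $b$. Suppose an $\mathbb F$-valued rule of range $R$ is also given $b$ bits computed from the entire spectrogram and the seed. Then, for every $\varepsilon>0$,*

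$$\mathbb P\left(\frac{r_{\Lambda_N}(z)}{\sum_{j\in\Lambda_N}\|s_j\|^2}\ge\bar{\mathcal E}_{\mathbb F}(R)-\varepsilon\right)\longrightarrow1\qquad(N\to\infty).$$

This covers any fixed number of steps of the Online method of Anonymous (2027), started from zero or random phases, when its parameters are stored in fixed precision. Both propositions are proved in Appendix E.

## 7 Discussion and Conclusion

For regular, mixing, sign-symmetric real signals in one dimension, the principal angle has two roles. The angle of the whole signal sets the eventual linear rate near a solution. The angle of the receptive field sets the best error that a complex-valued finite-range method can reach on a long signal. For real outputs and for images, topological defects impose larger errors, whose orders we have determined.

The results have the following limits.

- **Attainment.** The optimal rules solve fixed-size phase-retrieval problems exactly, at a cost that may be exponential in $W$. We do not claim that FGLA or AGLA attains these rates.
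- **Unbounded range.** Sequential sweeps, autoregressive models, global initializers and multilevel methods are not subject to the lower bounds. Some such mechanism is necessary to beat them.
- **Regularity.** Uniform regularity excludes exact silence, where the phase can be changed at no cost. Without zero padding, or for a prescribed window, it remains a hypothesis.

The exact constant for general complex one-dimensional signals remains open within $[1,4/3]$.

## Reproducibility statement

The paper contains no experiments. Appendices A–E give the proofs, and the external results they use are stated where they are needed.

## A Uniform Regularity

This appendix derives the stability estimates used later and proves Proposition 2.3.

### A.1 Stability on blocks

By compactness of $\mathcal K$, the samples and STFT coefficients of $x$ are bounded above and away from zero in modulus. For complex numbers $w\ne0$ and $e$,

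$$0\le|w+e|-|w|-\Re(\overline{\operatorname{sgn}w}\,e)\le\frac{|e|^2}{2|w|}.$$

Consequently,

$$\big|r_j(x+h)^{1/2}-q_j(h)^{1/2}\big|\le C\|h\|_{Q_j}^2 .\tag{A.1}$$

We also use the identity $q_j(h+ibx)=q_j(h)$ for real $b$.

**Lemma A.1 (Block stability).** *For every block $B$, every $j\in B$, and all $z,h$,*

$$\|z-u_j(z)x\|_{Q_B}^2\le C\,r_B(z),\qquad\|h-i\varphi_j(h)x\|_{Q_B}^2\le C\,q_B(h).$$

*Proof.* We first bound the distances to the phase orbit and to $i\mathbb Rx$. The form $q_{B_0}$ depends continuously on $y\in\mathcal K$ and has kernel $i\mathbb Ry$. By compactness, it is uniformly coercive on the real orthogonal complement of that kernel.

Suppose the nonlinear bound fails. Then there are $y_n\in\mathcal K$ and $z_n$ whose residuals are $o(\|z_n-y_n\|^2)$, where $z_n$ has been rotated so that $y_n$ is its nearest point on the orbit. Injectivity of $T_{B_0}$ makes $z_n$ bounded. Pass to a convergent subsequence. Uniqueness gives $h_n=z_n-y_n\to0$. Since $h_n\perp iy_n$, coercivity and (A.1) give a residual of at least $c\|h_n\|^2$, a contradiction.

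Finally, for every unit $u$ and real $b$,

$$|u_j(z)-u|\le\frac{2|z(aj)-ux(aj)|}{|x(aj)|},\qquad|\varphi_j(h)-b|\le\frac{|h(aj)-ibx(aj)|}{|x(aj)|}.$$

Hence the optimal $u$ and $b$ can be replaced by $u_j(z)$ and $\varphi_j(h)$. □

For $j,j'\in B$ it follows that

$$|u_j-u_{j'}|^2\le C\,\bar r_B(z),\qquad|\varphi_j-\varphi_{j'}|^2\le C\,q_B(h).\tag{A.2}$$

The cap is allowed because $|u_j-u_{j'}|\le2$.

Now let $d=1$, and let $I$ be an interval of at least $k$ frames. For $j\in I$, choose a block $B(j)\subset I$ containing $j$, and also $j+1$ when $j+1\in I$. Each frame lies in boundedly many of the $B(j)$. Lemma A.1 and Cauchy–Schwarz give, for all $j,j'\in I$,

$$|\varphi_j-\varphi_{j'}|^2+\|h-i\varphi_jx\|_{Q_{j'}}^2\le C\,|I|\,q_I(h).\tag{A.3}$$

### A.2 Proof of Proposition 2.3

There are finitely many block patterns. It therefore suffices to fix one pattern $x$ without zeros and verify the three conditions for almost every real $g$. We repeatedly use that a nonzero complex polynomial vanishes only on a null set of real arguments. Condition 1 follows at once.

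Let $D=W-1$. Associate with a frame the polynomial $p(w)=\sum_tg(t)x(aj+t)w^t$. Let $p^\dagger$ be obtained by conjugating its coefficients and reflecting them in $Q_0$. Since $M\ge2D+1$, the magnitudes determine $pp^\dagger$. The resulting single-frame ambiguities are classical (see Bendory et al., 2017). We show that overlap removes them.

**Irreducibility for $d=2$.** Products with a factor of bidegree $(m,m')\ne(0,0),(D,D)$ lie in an algebraic set of dimension at most

$$(D+1)^2-m(D-m')-m'(D-m)<(D+1)^2 .$$

Thus $p$ is irreducible for almost every $g$.

**Condition 3.** For almost every $g$, the polynomials $p$ and $p^\dagger$ are coprime. For $d=1$, their resultant is a polynomial in $g$. It is nonzero when $g$ decays so fast that all roots of $p$ lie outside the closed unit disk. For $d=2$, use irreducibility and the generic inequality between the moduli of two opposite corner coefficients.

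If $q_j(h)=0$, the frame polynomial $P$ of $h$ satisfies $pP^\dagger+Pp^\dagger=0$. Hence $p$ divides $P$. Comparing degrees gives $P=\beta p$ for a constant $\beta$, and then $\beta+\bar\beta=0$. Overlapping frames must have the same $\beta$.

**Condition 2.** It suffices to show that, for two adjacent frames, every solution is a unit multiple of $x$ on each frame. By symmetry, take the frames at $0$ and at the first coordinate vector. Put $g_\rho(t)=\rho^{-t_1}g(t)$. We show that, for almost every $g$, the claim holds for $g_\rho$ with at most finitely many exceptions $\rho>0$. Fubini's theorem then finishes the proof, because each map $g\mapsto g_\rho$ is linear and invertible.

Let $d=2$. By irreducibility, a polynomial with the same magnitudes as $p$ is a unit multiple of $p$ or of $p^\dagger$. In the first case $|z(t)|$ does not depend on $\rho$. In the second, it is a positive multiple of $\rho^{2t_1-D}$ for the first frame, and of $\rho^{2(t_1-a)-D}$ for the second. At a shared sample with $t_1=D$, the exponent $D$ differs from both $0$ and $D-2a$. So the first frame is not reflected, except for finitely many $\rho$. A shared sample with $t_1=a$ then excludes reflection of the second frame.

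Let $d=1$, and write $p(w)=p(0)\prod_{n=1}^D(1+b_nw)$. Let $e_m$ denote the elementary symmetric polynomials, taken to be zero outside their range. For almost every $g$, we have $e_m(b_S)\ne0$ for all subsets $S$ and all $0\le m\le|S|$. Indeed, the product of these quantities is a nonzero symmetric polynomial in $b$, and hence a nonzero polynomial in the coefficients of $p/p(0)$.

For the window $g_\rho$, the polynomials with the correct magnitudes are the unit multiples of

$$p(0)\prod_{n\notin S}(1+b_nw/\rho)\prod_{n\in S}(w+\bar b_n/\rho).$$

With $\nu=|S|$, the corresponding signal satisfies, at position $t$ of the frame,

$$\left|\frac{z(t)}{x(t)}\right|=\frac1{|e_t(b)|}\left|\sum_{m=0}^{\nu}e_{\nu-m}(\bar b_S)\,e_{t-m}(b_{S^c})\,\rho^{2m-\nu}\right|.\tag{A.4}$$

All exponents lie in $[-\nu,\nu]$. The expression is a positive multiple of $\rho^{-\nu}$ at $t=0$, and of $\rho^{\nu}$ at $t=D$.

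Suppose that subsets of sizes $\nu$ and $\nu'$ for the two frames give equal moduli on the overlap for infinitely many $\rho$. The squared moduli are Laurent polynomials in $\rho$, so equality holds for all $\rho$. The last sample of the first frame gives $\nu\le\nu'$ as $\rho\to\infty$. The first sample of the second frame gives $\nu'\le\nu$ as $\rho\to0$.

Thus, for the first frame, (A.4) at $t=a$ is a positive multiple of $\rho^{-\nu}$. Only its term $m=0$ is nonzero, which forces $a\le|S^c|$. If $\nu\ge1$, the term $m=1$ is then nonzero too, a contradiction. Hence $\nu=\nu'=0$. □

## B Phase Twists and Principal Angles

This appendix proves Lemma 3.1 and Theorem 3.2. Throughout, $d=1$ and intervals are longer than a large constant $m_0$.

### B.1 Conductance

**Lemma B.1 (Homogenized conductance).** *For $I=[j_0,j_0+m]$, the minimizer $h_I$ is unique and $c/m\le\gamma(I)\le C/m$. Moreover, $m\gamma([0,m])$ converges in $L^1$ to a constant $\kappa>0$.*

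*Proof.* Uniqueness and the lower bound follow from (A.3). For the upper bound, take $h=i\chi x$, where the real function $\chi$ rises from $0$ to $1$ with slope at most $C/m$. Then $q_j(h)=q_j(h-i\chi(aj)x)\le C/m^2$.

Extending a minimizer by $0$ on the left and by $ix$ on the right shows that $\gamma$ does not increase when the interval is enlarged.

The quantity $X_{j_0,j_1}=(j_1-j_0)^2\gamma([j_0,j_1])$ is the least energy with boundary values $ij_0x$ and $ij_1x$. Minimizers on $[j_0,j_1]$ and $[j_1,j_2]$ agree on their common domain $Q_{j_1}$. Gluing them gives

$$X_{j_0,j_2}\le X_{j_0,j_1}+X_{j_1,j_2}.$$

Kingman's theorem states that a nonnegative, integrable, stationary and ergodic subadditive process, divided by its length, converges almost surely and in $L^1$ to a constant. Mixing makes every power of the shift ergodic. The theorem therefore applies along multiples of a large fixed integer, and monotonicity of $\gamma$ extends the limit to all $m$. □

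### B.2 Proof of Lemma 3.1

**Proof of (3.3).** By the pigeonhole principle, the first $\lfloor\sqrt m\rfloor$ frames of $I$ contain an interval $I^-=[j^--W-k,\ j^-+W+k]$ with

$$q_{I^-}(h)\le Cm^{-1/2}q_I(h).$$

Choose $I^+$ and $j^+$ in the same way among the last $\lfloor\sqrt m\rfloor$ frames. Let $h'$ equal $i\varphi_{j^-}x$ on $Q_{[j_0,j^-]}$, equal $i\varphi_{j^+}x$ on $Q_{[j^+,j_1]}$, and equal $h$ elsewhere.

Frames with $j\le j^-$ or $j\ge j^+$ now have zero energy. Frames with $j^-+W\le j\le j^+-W$ are unchanged. For $j^-<j<j^-+W$, (A.3) gives

$$q_j(h')\le C\|h-i\varphi_{j^-}x\|_{Q_j}^2\le C\,q_{I^-}(h),$$

and the right end is symmetric. Hence

$$\gamma(I)\,|\varphi_{j^+}-\varphi_{j^-}|^2\le q_I(h')\le(1+Cm^{-1/2})\,q_I(h).$$

Applying (A.3) to the first $\lfloor\sqrt m\rfloor$ frames gives $\gamma(I)|\varphi_{j^-}-\varphi_{j_0}|^2\le Cm^{-1/2}q_I(h)$, and likewise at the right end. Taking square roots and adding proves (3.3).

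**A logarithmic change of variables.** Suppose $z=xe^\psi$, and $\varepsilon_j=\max_{Q_j}|\psi-i\varphi_j(\psi x)|\le1$. On $Q_j$ we have

$$e^{-i\varphi_j}z=x+(\psi-i\varphi_j)x+O(\varepsilon_j^2).$$

By (A.1), $|r_j(z)^{1/2}-q_j(\psi x)^{1/2}|\le C\varepsilon_j^2$. Therefore

$$\big|r_I(z)^{1/2}-q_I(\psi x)^{1/2}\big|\le C\sum_{j\in I}\varepsilon_j^2 .\tag{B.1}$$

**Proof of (3.4).** The claim is immediate if $\bar r_I(z)\ge4\gamma(I)$. Otherwise $r_I(z)=\bar r_I(z)\le C/m$. By Lemma A.1, the ratio $z/x$ is within $Cr_{B(j)}^{1/2}$ of $u_j$ on $Q_j$.

Consecutive samples lie in a common frame, so consecutive values of $z/x$ have quotient close to one. Summing the principal logarithms of these quotients defines $\psi$ on $Q_I$ with

$$z=xe^\psi,\qquad e^{i\varphi_j(\psi x)}=u_j(z),\qquad\varepsilon_j^2\le C\,r_{B(j)}(z).$$

Now (B.1) gives $q_I(\psi x)\le(1+Cm^{-1/2})\,r_I(z)$. Apply (3.3) to $\psi x$, and use $|e^{ib}-e^{ib'}|\le|b-b'|$.

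**Proof of (3.5).** Take $\psi=\Delta h_I/x$. Lemma A.1 gives $\sum_j\varepsilon_j^2\le C\Delta^2\gamma(I)$. By (B.1),

$$r_I(z)^{1/2}\le|\Delta|\gamma(I)^{1/2}+C\Delta^2\gamma(I).$$

Since $\gamma(I)\le C/m$, this proves (3.5). □

### B.3 Proof of Theorem 3.2

The first limit is Lemma B.1. For the second, fix $K\ge2$ and put $m=\ell/K$. Split the $\ell$ frames into disjoint consecutive intervals $I_1,\dots,I_K$ of length $m+O(1)$, with first frames $j_1,\dots,j_K$.

By stationarity and Lemma B.1, the intervals $I_n$ and $[j_n,j_{n+1}]$ all have conductance $(1+o(1))\kappa/m$. By the ergodic theorem, $\|T_{I_n}x\|^2=(1+o(1))\mu m$. Here $o(1)$ is in probability as $\ell\to\infty$.

Given $h$, write $q$ and $H$ for the numerator and denominator in (3.1). Put $f_n=\varphi_{j_n}(h)$, with mean $\bar f$ and vector of consecutive differences $\nabla f$. By (A.3),

$$\sum_n\|T_{I_n}(h-if_nx)\|^2\le Cm^2q,$$

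so

$$\sqrt H=(1+o(1))\sqrt{\mu m}\,\|f-\bar f\|+O(m\sqrt q),\tag{B.2}$$

with an implied constant independent of $K$. Apply (3.3) within each $I_n$, and (A.2) to the single steps between intervals. This gives

$$\|\nabla f\|\le(1+o(1))\sqrt{mq/\kappa}.\tag{B.3}$$

The Poincaré inequality on a path of $K$ vertices reads

$$\|f-\bar f\|\le\frac{\|\nabla f\|}{2\sin(\pi/2K)}.\tag{B.4}$$

Equality in (B.4) holds for $f_n=\cos(\pi(n-\tfrac12)/K)$. For this $f$, glue the vectors $if_nx+(f_{n+1}-f_n)h_{[j_n,j_{n+1}]}$, and continue by $if_Kx$. The resulting $h$ also gives asymptotic equality in (B.3). Maximizing $\sqrt{H/q}$ therefore yields

$$\frac1{\ell\sin\theta_\ell}=\frac{\sqrt{\mu/\kappa}}{2K\sin(\pi/2K)}+O(1/K)+o(1).$$

Let $\ell\to\infty$ and then $K\to\infty$. □

## C Proof of the Exact Finite-Range Law

### C.1 Averaging convention

For lower bounds we may condition on the seed, so it suffices to treat deterministic rules. Fix $R$, any sequence $N\to\infty$, and a rule for each $N$. For uniformly bounded quantities $F_j$, write

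$$\langle F_j\rangle=\lim_NN^{-d}\sum_{j\in\Lambda_N}\mathbb EF_j .$$

Only countably many such limits are needed, so they all exist along a subsequence. They are invariant under shifts of $j$. A lower bound on $\langle\bar r_j\rangle$ that holds for all these choices is a lower bound on $\mu\bar{\mathcal E}(R)$.

The phase $u_j=u_j(z)$ depends only on the samples $x(t)$ with $|t/a-j|_\infty\le R+W$. Negating all these samples leaves $z(aj)$ unchanged and negates $u_j$. In particular $\mathbb Eu_j=0$. The covariance inequality for bounded functions of a strongly mixing process gives

$$|\mathbb E\,u_j\bar u_{j'}|\le\beta\big(|j-j'|_\infty-2R\big),\qquad\beta(n)\to0\ \text{ as }n\to\infty,\tag{C.1}$$

where $\beta$ depends on neither $R$ nor the rule. For $d=2$, this follows from independence.

### C.2 Lower bound

Fix $K$ and put $m=\lceil2R/K\rceil$. The sequence $\Gamma_R(n)=\langle u_{j+nm}\bar u_j\rangle$ is positive definite, with $\Gamma_R(0)=1$. By (C.1), every pointwise limit point $\Gamma$ as $R\to\infty$ vanishes for $|n|>K$. Hence $\sum_n\Gamma(n)e^{in\omega}$ is a nonnegative trigonometric polynomial of degree at most $K$ and mean one.

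Fejér's inequality states that every such polynomial has $|\Gamma(1)|\le\cos(\pi/(K+2))$. It follows that

$$\langle|u_{j+m}-u_j|^2\rangle\ge4\sin^2\frac{\pi}{2K+4}-o(1).\tag{C.2}$$

Multiply (3.4) for $I=[j,j+m]$ by $m$, and average. Since $|u_{j+m}-u_j|^2\le4$,

$$\kappa\,\langle|u_{j+m}-u_j|^2\rangle-4\,\mathbb E\big|m\gamma([0,m])-\kappa\big|\le(1+\eta_m)\,m(m+1)\,\langle\bar r_j\rangle .$$

Together with (C.2) and Lemma B.1, this gives

$$\liminf_{R\to\infty}\,(2R)^2\mu\,\bar{\mathcal E}_{\mathbb C}(R)\ge4\kappa K^2\sin^2\frac\pi{2K+4}.$$

The right side tends to $\pi^2\kappa$ as $K\to\infty$.

### C.3 Attainment

Let $I_n=[nR,(n+1)R]$. For a real parameter $\omega$, put

$$w_n=\frac{e^{in\omega}}{\operatorname{sgn}x(anR)},\qquad\Delta_n=\operatorname{Arg}\frac{w_{n+1}}{w_n}\in(-\pi,\pi],$$

and define

$$z=w_n\,x\exp(\Delta_nh_{I_n}/x)\qquad\text{on }Q_{I_n}.\tag{C.3}$$

Consecutive definitions agree on their common domain $Q_{(n+1)R}$, where both equal $w_{n+1}x$.

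Multiplying $x$ by a unit constant leaves $w_nx$, $\Delta_n$ and $h_{I_n}/x$ unchanged. By Assumption 2.1 and overlap of blocks, the magnitudes in $I_n$ determine $x|_{Q_{I_n}}$ up to such a constant. Thus (C.3) is a function of those magnitudes. Using it for $anR\le t<a(n+1)R$ defines a rule of range $R$. By (3.5),

$$\mathbb E\,r_{I_n}(z)\le(1+\eta_R)\,\mathbb E\big[\Delta_n^2\gamma(I_n)\big].$$

If $x$ is real, take $\omega=\pi/2$. Then $\Delta_n=\pm\pi/2$, so the expected residual per frame is at most $(1+o(1))\pi^2\kappa/(2R)^2$.

If $x$ is complex, let the seed $\omega$ be uniform on $[0,2\pi)$. Then $\mathbb E[\Delta_n^2\mid x]=\pi^2/3$, which multiplies the bound by $4/3$.

Comparing both bounds with Theorem 3.2 at $\ell=2R+1$ proves Theorem 4.1. □

## D Unavoidable Walls and Vortices

This appendix proves the lower bounds of Theorem 5.1, using the convention of Appendix C.1. Here $e_1,e_2$ denote coordinate vectors.

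### D.1 Walls

If $x$ and $z$ are real, then $u_j\in\{\pm1\}$. By (C.1),

$$\langle\mathbf 1\{u_{j+3Re_1}\ne u_j\}\rangle=\tfrac12+o(1).$$

Different signs at the ends of a segment force a sign change along it. Hence $\langle\mathbf 1\{u_{j+e_1}\ne u_j\}\rangle\ge c/R$.

By (A.2), each sign change forces a residual of at least $c$ in some frame of $B_j$. A frame lies in only $k^d$ blocks. Thus a fraction at least $c/R$ of the frames have residual at least $c$, and $\langle\bar r_j\rangle\ge c/R$. □

### D.2 Vortices

Let $d=2$. To the oriented edge $e=(j,j+e_p)$, where $p\in\{1,2\}$, assign

$$\vartheta_e=\operatorname{Arg}(u_{j+e_p}/u_j)\in(-\pi,\pi],$$

and assign $-\vartheta_e$ to its reverse. The *circulation* of a lattice square is the sum of these angles around its boundary. It lies in $2\pi\mathbb Z$ and is additive under subdivision.

**Lemma D.1 (Forced circulation).** *For every rule of range $R$, every lattice square of side $L>2(R+W)$ has nonzero circulation with probability at least $1/64$.*

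*Proof.* Let $P_1,P_2,P_3$ be the lower-left, lower-right and upper-right corners. They split the boundary into arcs $A_p$ from $P_p$ to $P_{p+1}$, with indices modulo three. Let $H_p$ be the sum of the angles along $A_p$. It depends only on the set $D_p$ of samples $t$ such that $t/a$ is within sup-distance $R+W$ of $A_p$. It is unchanged when all samples in $D_p$ are negated.

Since $L>2(R+W)$, no sample belongs to all three sets $D_p$. The six sets

$$C_p=D_{p-1}\cap D_p,\qquad E_p=D_p\setminus(C_p\cup C_{p+1})$$

are therefore disjoint. The set $C_p$ contains every sample on which $u_{P_p}$ depends.

Fix $x$, and multiply it by signs $\epsilon_p$ on $C_p$ and $\tau_p$ on $E_p$. Then $H_p$ is a function of $(\epsilon_p,\tau_p,\epsilon_{p+1})$, invariant under negating all three.

Suppose that $H_1+H_2+H_3=0$ for all 64 choices of signs. Only $H_p$ can involve $\tau_p$, so $H_p$ does not depend on $\tau_p$. Its invariance then gives

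$$H_p=b_p+b_p'\,\epsilon_p\epsilon_{p+1}$$

for constants $b_p,b_p'$. The functions $1,\ \epsilon_1\epsilon_2,\ \epsilon_2\epsilon_3,\ \epsilon_3\epsilon_1$ are linearly independent. Hence every $b_p'$ vanishes, and $H_1$ is constant. But $e^{iH_1}=u_{P_2}/u_{P_1}$ changes sign with $\epsilon_1$, a contradiction.

So at least one of the 64 signals has nonzero circulation. Each of them has the same law as $x$, and a union bound finishes the proof. □

*Proof of the lower bounds in Theorem 5.1(ii).* Let $R\ge2W$, and let $\rho\in[1,R]$ be an integer. Choose a multiple $L$ of $\rho$ with $2(R+W)<L\le4R$. A square of side $L$ splits into $(L/\rho)^2$ squares of side $\rho$. By additivity and Lemma D.1,

$$\big\langle\mathbf 1\{j+[0,\rho]^2\text{ has nonzero circulation}\}\big\rangle\ge c\rho^2/R^2 .\tag{D.1}$$

Such a square has $\sum_e|\vartheta_e|\ge2\pi$ over its $4\rho$ boundary edges. Edges with $|\vartheta_e|<\pi/(4\rho)$ contribute at most $\pi$. Define

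$$F(\rho)=\Big\langle\sum_{p=1}^2|\vartheta_{(j,j+e_p)}|\;\mathbf 1\Big\{|\vartheta_{(j,j+e_p)}|\ge\frac\pi{4\rho}\Big\}\Big\rangle .$$

The boundary has $2\rho$ edges in each direction, so (D.1) gives $F(\rho)\ge c\rho/R^2$. For every real $\vartheta$, summing a geometric series shows that

$$\vartheta^2\ge\sum_{\rho=1,2,4,\dots}\frac\pi{8\rho}\,|\vartheta|\,\mathbf 1\Big\{|\vartheta|\ge\frac\pi{4\rho}\Big\}.$$

Each dyadic $\rho\le R$ therefore contributes at least $c/R^2$, and

$$\Big\langle\sum_{p=1}^2\vartheta_{(j,j+e_p)}^2\Big\rangle\ge c\,R^{-2}\log R .$$

Since $|u_{j+e_p}-u_j|\ge\frac2\pi|\vartheta_{(j,j+e_p)}|$, (A.2) yields $\langle\bar r_j\rangle\ge cR^{-2}\log R$.

Finally, take $\rho=1$ in (D.1). A unit square with nonzero circulation has an edge with $|\vartheta_e|\ge\pi/2$. By (A.2), a frame within bounded distance has residual at least $c$. Such frames have density at least $c/R^2$. □

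## E Momentum and Global Scalars

### E.1 Proof of Proposition 6.1

Condition on $x$, and put $\psi^n_j=\xi^n_j/\sigma_j$. The entries of $\psi^0$ are again independent standard Gaussians in $\mathbb F$. In these variables, $S$ is the lazy random-walk operator with symbol

$$\lambda(\omega)=\frac1d\sum_{p=1}^d\cos^2(\omega_p/2),\qquad\omega\in[-\pi,\pi]^d .$$

Write $\lambda=\cos^2\phi$ with $\phi\in[0,\pi/2]$. Then $c|\omega|\le\phi\le C|\omega|$.

Let $G_m$ be the Gegenbauer polynomial of index 3, normalized by $G_m(1)=1$. It satisfies

$$(m+6)\,G_{m+1}(y)=(2m+6)\,y\,G_m(y)-m\,G_{m-1}(y).$$

Comparison with (6.1) shows that $\psi^n$ is obtained from $\psi^0$ by the Fourier multiplier

$$P_n=\cos^{n+1}\!\phi\;\,G_{n-1}(\cos\phi).$$

The classical estimates in Szegő (1975, §7.33) give $|G_m|\le1$ on $[-1,1]$ and $|G_m(\cos\phi)|\le C(1+m\phi)^{-3}$ for $0\le\phi\le\pi/2$. Also, $P_n$ is a trigonometric polynomial in $\phi$ of degree $2n$, bounded by its value $1$ at zero. Bernstein's inequality $\|P_n''\|_\infty\le4n^2$ therefore gives $P_n\ge1-2n^2\phi^2$. For $d\le2$, these bounds imply

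$$\int P_n^2\,d\omega\ge cn^{-d},\qquad\int|\omega|^2P_n^2\,d\omega\le Cn^{-d-2}.$$

For neighbors $j,j'$, write $\psi^n_j=X+Y$ and $\psi^n_{j'}=X-Y$. The field is stationary with real covariance, so $X$ and $Y$ are independent Gaussians. For large $n$, Parseval's identity and the last display give

$$\varepsilon^2:=\mathbb E|Y|^2/\mathbb E|X|^2\le C/n^2 .$$

If $\mathbb F=\mathbb R$, the two signs differ with probability $\mathbb P(|Y|>|X|)=\frac2\pi\arctan\varepsilon\le C/n$.

If $\mathbb F=\mathbb C$, then $|X|^2$ is exponentially distributed, and

$$|\operatorname{sgn}(X+Y)-\operatorname{sgn}(X-Y)|^2\le16\min\big(1,|Y|^2/|X|^2\big).$$

By Jensen's inequality in $|Y|^2$, the expectation is at most

$$16\int_0^\infty\min(1,\varepsilon^2/y)\,e^{-y}\,dy\le Cn^{-2}\log n .$$

The output is $z(t)=\operatorname{sgn}(\psi^n_{\lfloor t/a\rfloor})\,x(t)$. Therefore

$$r_j(z)\le\|T_j(z-\operatorname{sgn}(\psi^n_j)x)\|^2\le C\sum_{|j'-j|_\infty\le v}|\operatorname{sgn}\psi^n_{j'}-\operatorname{sgn}\psi^n_j|^2 .$$

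Each term is controlled by boundedly many neighbor differences. This proves the proposition, with small $n$ absorbed into $C$. Taking $n=R-k$ completes the proof of Theorem 5.1. □

### E.2 Proof of Proposition 6.2

Fix the seed and one of the $2^b$ bit strings. This defines a deterministic rule of range $R$. The expectation of $N^{-d}\bar r_{\Lambda_N}$ is at least $\mu\bar{\mathcal E}_{\mathbb F}(R)-o(1)$, uniformly over such rules.

Each $\bar r_j$ lies in $[0,1]$ and depends only on samples within $R+2W$ frames of $j$. By mixing or independence, the variance of $N^{-d}\bar r_{\Lambda_N}$ tends to zero, again uniformly over rules. Chebyshev's inequality and a union bound show that, with probability tending to one, all $2^b$ rules satisfy

$$N^{-d}r_{\Lambda_N}\ge\mu\big(\bar{\mathcal E}_{\mathbb F}(R)-\varepsilon/2\big).$$

This includes the rule selected by the data. Finally, $N^{-d}\sum_{j\in\Lambda_N}\|s_j\|^2\to\mu$ by the ergodic theorem. □
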